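\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Maximum entropy on the whole moment polytope]{Maximum-Entropy Estimation on the Whole Moment Polytope with Feynman Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netser Zernik, Schlank and Tessler expressed the maximum-entropy distribution as a sum over trees, valid for sufficiently small constraints. We remove the smallness assumption. When each tree is given an explicit weight, depending on its number of vertices of odd degree, the sum converges for all feasible constraints. The convergence is uniform, at a polynomial rate, on the closed moment polytope, and can be made geometric in the interior. We also prove that every resummation of the Taylor series itself is exponentially less efficient.
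\end{abstract}

\maketitle

\section{Introduction}

Suppose that all we know about a distribution on a finite set $\Sigma$ is the vector $\rho$ of expectations of $k$ observables. Jaynes' principle \cite{Jaynes} selects the distribution of largest entropy which is consistent with $\rho$. The feasible vectors $\rho$ fill a convex polytope. Inside it the selected distribution has the Boltzmann--Gibbs form, but its parameters $\lambda_j(\rho)$ are defined only implicitly.

Netser Zernik, Schlank and Tessler \cite{NST} computed the Taylor series of these parameters, and of the expectation of any further observable, as sums over trees. Their formulas hold in an unspecified neighborhood of one point, and some such restriction is unavoidable. Take $n+2\geq5$ letters and one observable which equals $1$ once, $-1$ once, and $0$ on the other letters. Its mean may be anywhere in $[-1,1]$, while the probability of the value $0$ has a Taylor series of radius $2/\sqrt{n^2-4}$; see Equation \eqref{eq:family}.

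In this paper we give a tree formula which holds for \emph{every} feasible $\rho$, including those on the boundary, where the Gibbs form breaks down. The trees and their amplitudes are those of \cite{NST}. The only change is that a tree with $2m$ vertices of odd degree is multiplied by an explicit number $w_N(m)\in[0,1]$, which vanishes for $m>N$ and tends to $1$ as $N\to\infty$. The error is $O(N^{-c})$ uniformly on the closed polytope (Theorem \ref{thm:closed}). In the interior, another choice of weights gives geometric convergence, and the order needed is polynomial in the inverse distance to the boundary (Theorem \ref{thm:interior}). A version for cumulant trees applies to bounded observables on any probability space (Theorem \ref{thm:cumulant}).

The convergence results known to us for expansions of this kind are local. Jansen, Kuna and Tsagkarogiannis \cite{JKT} give explicit smallness conditions for tree expansions of inverse maps, and \cite{DJS} bounds from below the radius of the one-dimensional series. The summation methods of Mittag-Leffler and Lindel\"of \cite{Hardy} can of course be applied to the series of \cite{NST}, and they converge at interior points. However, their weights depend only on the number of leaves of a tree. Theorem \ref{thm:lower} shows that all such weights need exponentially large trees on a class of problems where ours need trees of polynomial size.

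Our main tool is a deformation of the problem. Attaching a factor $y$ to each odd vertex replaces entropy by the hyperbolic entropy of Ghai, Hazan and Singer \cite{GHS}. For real parameters, Wind, Antun and Hansen \cite{WAH} proved that the deformed solution approaches the entropy maximizer at a power rate, and Lemma \ref{lem:real} is an explicit version of their result in our setting. The new step is Proposition \ref{prop:strip}: the deformed solution is holomorphic in a complex domain \emph{which does not shrink as $\rho$ approaches the boundary}. Its proof uses circuits, as in the proximity theory of linear programming \cite{ENV}. Once the domain is known, we sum by conformal mapping, in the manner of Gronwall \cite{Gronwall}, and estimate coefficients as in singularity analysis \cite{FO}.

The next subsection fixes the setting. Section \ref{sec:results} states the results and Section \ref{sec:proofs} proves the convergence theorems. The lower bounds are proved in Appendix \ref{app}.

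\subsection{Kullback--Leibler constraint problems and their circuits}
We use the normalization of \cite{NST}, which costs no generality.

\begin{defn}
A \emph{normalized constraint problem} consists of a finite set $\Sigma$, a distribution $Q=\{q_\sigma\}$ with all $q_\sigma>0$, and real functions $r_0=1,r_1,\dots,r_k$ which are orthonormal in $L^2(Q)$. We write $V$ for their span and $\Pi$ for the orthogonal projection onto $V$, extended complex linearly. A \emph{target} is a real function $s=r_{k+1}$ with $\Pi s=0$. The \emph{moment polytope} $\MM$ is the convex hull of the vectors $r(\sigma)=(r_1(\sigma),\dots,r_k(\sigma))$.
\end{defn}

Throughout, $\ee$ means $\ee_Q$, and $\|\cdot\|$ is the supremum norm unless stated otherwise. For $\rho\in\MM$ let $P$ be the unique minimizer of $D(P\|Q)$ subject to $\ee_Pr=\rho$. When $Q$ is uniform, $P$ is the maximum-entropy distribution. Its density $p=dP/dQ$ satisfies $\Pi p=1+\rho\cdot r$ and $p\leq1/q_{\min}$, where $q_{\min}=\min q_\sigma$. For $\rho$ in the interior of $\MM$ it is classical \cite{BN} that
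\[
p=\exp\Big(-\sum_{j=0}^k\lambda_jr_j\Big).
\]
(Our $\lambda_0$ is the $\lambda_0'$ of \cite{NST}.)

\begin{defn}
A \emph{circuit} is a nonzero vector $c\in\rr^\Sigma$ of inclusion-minimal support among those satisfying $\sum_\sigma c_\sigma v(\sigma)=0$ for all $v\in V$. A number $\chi\geq2$ is \emph{admissible} if
\[
\|c\|_1:=\sum_\sigma|c_\sigma|\leq\chi|c_{\sigma_0}|
\]
for every circuit $c$ and every $\sigma_0$ in its support.
\end{defn}

There are finitely many circuits up to scaling, so admissible numbers exist. They depend on $V$ alone, and not on $Q$ or $\rho$. One may always take $k+2$ times the circuit imbalance measure of \cite{ENV}. For $n\times n'$ tables with prescribed margins, $n,n'\geq2$, the circuits are alternating cycles and $\chi=2\min(n,n')$ is admissible.

\section{Results}\label{sec:results}

\subsection{Moment trees}
We first recall the diagrams of \cite{NST}.

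\begin{defn}
For $0\leq j\leq k+1$, a \emph{$j$-moment tree} $\Gamma$ is a tree with at least one edge, no vertex of degree $2$, a distinguished leaf $v_{out}$, and labeled edges. The edge at $v_{out}$ has label $j$. An edge at any other leaf has a label in $\{1,\dots,k\}$, and the remaining edges have labels in $\{0,\dots,k\}$.

A leaf other than $v_{out}$ whose edge has label $i$ carries the factor $-\rho_i$. An inner vertex whose edges have labels $i_1,\dots,i_d$ carries the factor $(-1)^{d+1}\ee[r_{i_1}\cdots r_{i_d}]$. The \emph{value} $\val(\Gamma)$ is the product of all these factors, divided by the number $|\Aut\Gamma|$ of automorphisms which fix $v_{out}$ and preserve the labels. The \emph{order} $|\Gamma|$ is the number of leaves other than $v_{out}$.
\end{defn}

Sums over trees always run over isomorphism types. The main theorems of \cite{NST} say that $\sum\val(\Gamma)$, summed over $j$-moment trees and grouped by order, is the Taylor series at $\rho=0$ of $\lambda_j$ for $1\leq j\leq k$, and of $\ee_Ps$ for $j=k+1$.

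We group the trees differently. Let $2m(\Gamma)$ be the number of vertices of odd degree, counting $v_{out}$. Since leaves have odd degree, only finitely many trees have $m(\Gamma)\leq N$. They have order less than $2N$ and involve moments of order at most $2N$.

\begin{defn}\label{def:weights}
Given $a,\alpha\in(0,1)$ and $R\in(1,\infty]$, set $z_*=1-1/R$ and
\[
\varphi(z)=\frac{1-(1-z_*z)^\alpha}{1-R^{-\alpha}},\qquad
x(z)=\frac{a\varphi(z)}{1-(1-a)\varphi(z)}.
\]
The \emph{weights} are $w_N(m)=\sum_{n\leq N}[z^n]\,x(z)^m$. The \emph{weighted tree sums} are
\[
S_{j,N}=\sum_{j\text{-moment trees }\Gamma}w_N(m(\Gamma))\val(\Gamma).
\]
\end{defn}

The series $x(z)$ has nonnegative coefficients, $x(0)=0$ and $x(1)=1$. So $w_N(m)$ is the probability that $m$ independent positive integers with generating function $x(z)$ add up to at most $N$. In particular $S_{j,N}$ is a finite sum.

\begin{thm}\label{thm:closed}
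Let $\chi$ be admissible, let $\rho\in\MM$, and let $K\geq\max p$; the choice $K=1/q_{\min}$ works for all $\rho$. Take
\[
a=(2\chi K)^{-2},\qquad\alpha=\frac1{4\chi},\qquad R=\infty.
\]
Then for every target $s$ and every $N\geq1$,
\begin{equation}\label{eq:closed}
|S_{k+1,N}-\ee_Ps|\leq24\chi^3K\|s\|\,N^{-1/(8\chi^2)}.
\end{equation}
If $p\geq\delta>0$, and $B_0=\chi\log(K/\delta)+2$, then also
\begin{equation}\label{eq:closed-lambda}
|S_{j,N}-\lambda_j|\leq96\chi^5K^2\delta^{-2}B_0\,N^{-1/(4\chi)},\qquad0\leq j\leq k.
\end{equation}
In both cases the series $\sum_N(S_{j,N+1}-S_{j,N})$ converges absolutely.
\end{thm}

This determines $P$ itself. Indeed, for any function $f$ the difference $f-\Pi f$ is a target, and $\ee_P\Pi f=\ee[(1+\rho\cdot r)f]$ is known. The weights can even be made independent of the problem.

\begin{cor}
For each $N$ use the weights of Theorem \ref{thm:closed} with $\chi=K=2+(\log N)^{1/3}$. Then for every normalized constraint problem, $S_{k+1,N}\to\ee_Ps$ uniformly on $\MM$, and $S_{j,N}\to\lambda_j$ for $j\leq k$, locally uniformly in the interior of $\MM$.
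\end{cor}

\begin{proof}
For large $N$ this $\chi$ is admissible and $K\geq1/q_{\min}$. The right hand sides of \eqref{eq:closed} and \eqref{eq:closed-lambda} tend to zero.
\end{proof}

\begin{thm}\label{thm:interior}
Suppose $0<\delta\leq p\leq K$. Take $a,\alpha,B_0$ as in Theorem \ref{thm:closed}, and $R=(6\chi^2K/\delta)^{8\chi}$. Then
\[
|S_{j,N}-\lambda_j|\leq B_0Re^{-N/R}\quad(0\leq j\leq k),\qquad
|S_{k+1,N}-\ee_Ps|\leq4K\|s\|Re^{-N/R}.
\]
If $\rho\in(1-\eta)\MM$ with $0<\eta<1$, one may take $K=1/q_{\min}$ and $\delta=(\eta/K)^\chi$.
\end{thm}

Thus, for a fixed problem, accuracy $\epsilon$ on $(1-\eta)\MM$ is reached with trees of order $O(\eta^{-8\chi^2}\log(2/\eta\epsilon))$.

\subsection{Cumulant trees}
A \emph{$j$-cumulant tree}, for $1\leq j\leq k+1$, is a $j$-moment tree in which the label $0$ does not occur. Its value is defined as before, with the joint cumulant $\kappa(r_{i_1},\dots,r_{i_d})$ in place of the moment \cite{NST}. These definitions make sense on any probability space, where no admissible $\chi$ need exist. Here we weight a tree by its number of edges $|E(\Gamma)|$:
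\[
S'_{j,N}=\sum_{j\text{-cumulant trees }\Gamma}w_N(|E(\Gamma)|)\val(\Gamma).
\]

\begin{thm}\label{thm:cumulant}
Let $(\Sigma,Q)$ be any probability space. Let $1,r_1,\dots,r_k$ be orthonormal, with Euclidean norm $|r(\sigma)|\leq M$ for all $\sigma$, and let $s$ be a bounded target. Suppose $\rho=\ee_Pr$, where $dP/dQ$ is proportional to $e^{-\lambda\cdot r}$, and let $L\geq\max(1,M|\lambda|)$. Take
\[
a=\frac{e^{-2L}}{100L},\qquad\alpha=\frac1{400L},\qquad R=(2/a^2)^{400L}=e^{O(L^2)}.
\]
Then
\[
|S'_{j,N}-\lambda_j|\leq2LRe^{-N/R}\quad(1\leq j\leq k),\qquad
|S'_{k+1,N}-\ee_Ps|\leq2\|s\|Re^{-N/R}.
\]
\end{thm}

\begin{rem}
On a finite alphabet this covers every interior $\rho$, and $L$ can be chosen in advance. Indeed $\lambda\cdot(\rho-r(\sigma))=\log p(\sigma)-D(P\|Q)$ for all $\sigma$, which gives the familiar bound $|\lambda|\leq\log(1/q_{\min})/\operatorname{dist}(\rho,\partial\MM)$; compare \cite{SV}.
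\end{rem}

\subsection{Lower bounds}
To resum the Taylor series in $\rho$ is to weight the trees by their order. The next theorem shows what this costs. Let $\Sigma=\{-1,0,1\}$, let $V$ be the space of affine functions, and let $s=1_{\{0\}}-\Pi1_{\{0\}}$. Let $\mathcal C_K$ be the set of pairs $(Q,\rho)$ for which $Q$ and $P$ give mass at least $1/K$ to every letter.

\begin{thm}\label{thm:lower}
There are absolute constants $\epsilon_0,c,K_0>0$ with the following property. If $K\geq K_0$, and real numbers $\omega_2,\dots,\omega_N$ satisfy
\[
\Big|\sum_{|\Gamma|\leq N}\omega_{|\Gamma|}\val(\Gamma)-\ee_Ps\Big|\leq\epsilon_0
\quad\text{for all }(Q,\rho)\in\mathcal C_K,
\]
where $\Gamma$ runs over the $2$-moment trees, then $N\geq\exp(c\sqrt K)$.
\end{thm}

On the same class $\chi=4$ is admissible and $\|s\|\leq5$ (Lemma \ref{lem:circuit}(c)). So Theorem \ref{thm:interior}, with $\delta=1/K$, reaches this accuracy with $N=K^{O(1)}$.

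The dependence on $\eta$ in Theorem \ref{thm:interior} also has the right form: it must be at least a power, with an exponent that grows with $\chi$.

\begin{prop}\label{prop:markov}
For every integer $n\geq2$ there are a problem on four letters, with $Q$ uniform and $\chi=4n$ admissible, and a constant $c_n>0$, such that the following holds for small $\eta$. Any polynomial map which approximates $\lambda(\rho)$ within $c_n$ on $(1-\eta)\MM$ has degree at least $c_n\eta^{-\chi/8}/\sqrt{\log(1/\eta)}$.
\end{prop}

\subsection{Further Discussion and Future Directions}
The results above are closed formulas in the moments of $Q$, with guaranteed errors. We have not optimized the constants, and we make no claim that the formulas compete numerically with iterative solvers. Two quantitative questions remain. The best exponent of $1/\eta$ lies between $\chi/8$ and $8\chi^2$, and we do not know its order of growth. Nor do we know whether $e^{O(L^2)}$ in Theorem \ref{thm:cumulant} can be replaced by $e^{O(L)}$.

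\section{Weighted Feynman Calculus and Proofs of the Theorems}\label{sec:proofs}

\subsection{Feynman Calculus: Vertex Weights and Resummation}
We give each vertex of degree $d$, other than $v_{out}$, a weight $x_d$. For moment trees, $x_d=y$ if $d$ is odd and $x_d=1$ if $d$ is even. For cumulant trees, $x_d=x$ for all $d$. In both cases
\[
Y_j=\sum_{j\text{-trees }\Gamma}\val(\Gamma)\prod_{v\neq v_{out}}x_{\deg v}
\]
is a formal power series in one variable, with no constant term. Write $\theta_{i_1\dots i_d}$ for the moment or the cumulant of $r_{i_1},\dots,r_{i_d}$, as appropriate, and put $\rho_0=\rho_{k+1}=0$. The following is the usual tree-level recursion, as in \cite{NST}.

\begin{lem}\label{lem:trees}
For every $j$,
\begin{equation}\label{eq:trees}
Y_j=-x_1\rho_j+\sum_{l\geq2}x_{l+1}\frac{(-1)^l}{l!}\sum_{i_1,\dots,i_l\leq k}\theta_{ji_1\dots i_l}Y_{i_1}\cdots Y_{i_l}.
\end{equation}
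The equations with $j\leq k$ have no other solution in power series without constant term.
\end{lem}

\begin{proof}
The first term is the tree with one edge. Any other tree is determined by the multiset of its $l\geq2$ branches at the neighbor of $v_{out}$. Suppose the distinct branches $\Gamma_i$ occur $n_i$ times. Then $|\Aut\Gamma|=\prod n_i!\,|\Aut\Gamma_i|^{n_i}$, and the multiset has $l!/\prod n_i!$ orderings. This gives \eqref{eq:trees}. Each coefficient of the right hand side involves only lower coefficients of the $Y_i$, which gives uniqueness.
\end{proof}

We shall use two further coordinates in the $x$-plane:
\begin{equation}\label{eq:coordinates}
T=\frac{x}{1-x},\qquad W=\frac{a}{a+T}.
\end{equation}
The expansion point $x=0$ is $T=0$, $W=1$. The point $x=1$, at which we want to sum, is $T=\infty$, $W=0$. The substitution $x=x(z)$ of Definition \ref{def:weights} becomes $W=1-\varphi(z)$, that is,
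\begin{equation}\label{eq:W}
W+d=(1+d)(1-z_*z)^\alpha,\qquad d=\frac1{R^\alpha-1}.
\end{equation}
The diagonal of a parallelogram makes the smaller angle with the longer side. Hence, for $b>0$ and $0<\theta\leq\pi$,
\begin{equation}\label{eq:bisect}
|\arg(Z+b)|<\theta/2\quad\Longrightarrow\quad|Z|<b\ \text{ or }\ |\arg Z|<\theta.
\end{equation}

\begin{lem}\label{lem:sum}
Let $F=\sum_{m\geq1}f_mx^m$ converge near $x=0$, and put $S_N=\sum_mw_N(m)f_m$. Regard $F$ as a function of $W$ near $W=1$.

(a) Let $R=\infty$. Suppose $F$ continues holomorphically to a neighborhood of $\{W\neq0:|\arg W|\leq\pi\alpha\}$, and satisfies $|F-\ell|\leq B|W|^\gamma$ on this set, where $\beta=\alpha\gamma\in(0,1)$. Then
\[
|S_N-\ell|\leq\sum_{n>N}|S_n-S_{n-1}|\leq\frac B\pi\Big(1+\frac1\beta\Big)N^{-\beta}.
\]

(b) Let $R<\infty$. Suppose $F$ continues holomorphically to $\{|\arg W|<\pi\alpha\}\cup\{|W|<d\}$, with $|F|\leq B$ and with value $\ell$ at $W=0$. Then $|S_N-\ell|\leq BRe^{-N/R}$.
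\end{lem}

\begin{proof}
Write $F(x(z))=\sum g_nz^n$, so that $S_N=\sum_{n\leq N}g_n$.

(a) Here $W=(1-z)^\alpha$. The function $F(x(z))-\ell$ is holomorphic off $[1,\infty)$, continuous up to both sides of this cut, and bounded by $B|1-z|^\beta$. Wrapping Cauchy's contour around the cut gives
\[
|g_n|\leq\frac B\pi\int_0^\infty\tau^\beta(1+\tau)^{-n-1}d\tau,\qquad n\geq1.
\]
The sum of these integrals over $n>N$ is $\int_0^\infty\tau^{\beta-1}(1+\tau)^{-N-1}d\tau$. Splitting at $\tau=1/N$ bounds it by $(1/\beta+1)N^{-\beta}$. Finally, $\sum g_n=\ell$ by Abel's theorem.

(b) For $|z|<1/z_*$, Equation \eqref{eq:W} gives $|\arg(W+d)|<\pi\alpha/2$. By \eqref{eq:bisect}, $F(x(z))$ is holomorphic and bounded by $B$ in that disc, and it equals $\ell$ at $z=1$. So $|g_n|\leq Bz_*^n$, and we sum over $n>N$.
\end{proof}

\subsection{Proofs of the main theorems}

\subsubsection{Circuit estimates}
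A circuit $c$ \emph{conforms} to a real function $e$ if $c_\sigma e(\sigma)>0$ whenever $c_\sigma\neq0$. We use the conformal decomposition lemma \cite[Lemma 2.1]{ENV} in this form: if $\Pi e=0$, then the vector $(q_\sigma e(\sigma))_\sigma$ is a finite sum of circuits which conform to $e$. Part (c) of the next lemma is a version of the Dikin--Stewart--Todd bound on weighted projections \cite{Stewart}.

\begin{lem}\label{lem:circuit}
Let $\chi$ be admissible, and let $e$ be a real function with $\Pi e=0$.

(a) Let $v\in V$ and $\theta\geq0$. If $e>0$ wherever $v>\theta$, and $e<0$ wherever $v<-\theta$, then $\|v\|\leq\chi\theta$.

(b) If the support of each circuit conforming to $e$ contains a letter at which $|e|\leq\eta$, then $\ee|e|\leq\chi\eta$.

(c) For any distribution $P'$ of full support, the $L^2(P')$-orthogonal projection $\Pi_{P'}$ onto $V$ satisfies $\|\Pi_{P'}f\|\leq\chi\|f\|$ for all complex $f$.
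\end{lem}

\begin{proof}
(a) If $|v(\sigma_0)|>\theta$ then $e(\sigma_0)\neq0$, so some conforming circuit $c$ has $c_{\sigma_0}\neq0$. On its support, $c_\sigma v(\sigma)>0$ whenever $|v(\sigma)|>\theta$. Hence
\[
0=\sum c_\sigma v(\sigma)\geq|c_{\sigma_0}||v(\sigma_0)|-\theta\|c\|_1,
\]
and $|v(\sigma_0)|\leq\chi\theta$.

(b) Let $A=\{|e|\leq\eta\}$. Each conforming circuit satisfies $\|c\|_1\leq\chi\sum_{\sigma\in A}|c_\sigma|$. There is no cancellation in a conformal decomposition, so summing over it gives $\ee|e|\leq\chi\ee[|e|1_A]\leq\chi\eta$.

(c) For real $f$ apply (a) with $v=\Pi_{P'}f$, $e=(v-f)\,dP'/dQ$ and $\theta=\|f\|$. A real matrix has the same $\ell^\infty$ operator norm over $\cc$ as over $\rr$.
\end{proof}

\subsubsection{Proofs of the moment tree theorems}
Fix $\rho\in\MM$, an admissible $\chi$, and $K\geq\max p$. Note that $K\geq1$. Put $u=-\sum_{j=0}^kY_jr_j$. Equation \eqref{eq:trees} for $j\leq k$ reads
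\[
\Pi\big(\sinh u+y(\cosh u-1)\big)=y\,\rho\cdot r.
\]
Equivalently,
\begin{equation}\label{eq:deformed}
\Pi g=\Pi p,\qquad\text{where }g=\cosh u+\frac{\sinh u}{y}.
\end{equation}
For $j=k+1$ it reads $Y_{k+1}=y\,\ee[sg]$, because $\Pi s=0$. A tree contributes the power $y^{2m(\Gamma)-1}$ to $Y_j$. So with $x=y^2$ the series $F_j=\sum_\Gamma x^{m(\Gamma)}\val(\Gamma)$ are
\begin{equation}\label{eq:F}
F_j=-y\,\ee[r_ju]\quad(j\leq k),\qquad F_{k+1}=x\,\ee[sg].
\end{equation}
The sums $S_{j,N}$ are the sums $S_N$ of Lemma \ref{lem:sum} for $F=F_j$. It remains to continue these functions.

Substitute $y=t/\sqrt{1+t^2}$, so that $T=t^2$, and $v=u+\arsinh t$. Constants belong to $V$, and the addition formula gives $g=t^{-1}\sinh v$. Thus \eqref{eq:deformed} becomes
\begin{equation}\label{eq:sinh}
\Pi\sinh v=t\,\Pi p,\qquad v\in V\otimes\cc.
\end{equation}

\begin{prop}\label{prop:strip}
Put $t=K^{-1}\sinh\zeta$. For $|\im\zeta|<\pi/(2\chi)$, Equation \eqref{eq:sinh} has a unique solution $v(\zeta)$ with $\|\im v\|<\pi/2$. It is holomorphic and odd in $\zeta$, and
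\[
\|\im v\|\leq\chi|\im\zeta|.
\]
Moreover, $\ee|g|\leq4K$ for $|\im\zeta|<\pi/(4\chi)$.
\end{prop}

\begin{proof}
Let $U$ be the convex set $\{v\in V\otimes\cc:\|\im v\|<\pi/2\}$. On $U$ we have $\re\cosh v>0$, so $\re\ee[\bar w\,w\cosh v]>0$ for all $w\neq0$. Hence $v\mapsto\Pi\sinh v$ has invertible derivative and, by integration along segments, is injective on $U$. It follows that the set of $\zeta$ in the strip for which a solution exists is open, and that the solution is unique, holomorphic and odd. This set contains $0$. The following two a priori bounds show that it is closed, and so is the whole strip.

\emph{The imaginary part.} Let $v\in U$ be a solution for $\zeta=\xi+i\theta$. By conjugation we may assume $\theta\geq0$. Consider the real linear functional $\ell(Z)=\im(Z\,\overline{\cosh\zeta})$ on $\cc$. For real $A,b$,
\[
\ell(\sinh(A+ib))=\cosh A\cosh\xi\,\sin b\cos\theta-\sinh A\sinh\xi\,\cos b\sin\theta.
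\]
In particular $\ell(\sinh\zeta)=\sin\theta\cos\theta$. Since $0\leq p\leq K$, we get $|\ell(tp)|\leq\sin\theta\cos\theta$ at every letter. On the other hand, if $\theta<b<\pi/2$ then
\[
\ell(\sinh(A+ib))>\sin\theta\cos\theta\,\cosh(|A|-|\xi|)\geq\sin\theta\cos\theta.
\]
So the real function $e=\ell(\sinh v-tp)$ is positive where $\im v>\theta$. As $\sinh$ is odd, $e$ is negative where $\im v<-\theta$. Also $\Pi e=0$ by \eqref{eq:sinh}. Lemma \ref{lem:circuit}(a) gives $\|\im v\|\leq\chi\theta$.

\emph{The modulus.} Put $b_0=\chi\theta<\pi/2$. At every letter,
\[
\re(\bar v\sinh v)=|v|^2\int_0^1\cosh(\tau\re v)\cos(\tau\im v)\,d\tau\geq e^{-b_0}\cos b_0\,|v|\sinh|v|,
\]
since $\cosh(\tau|v|)\leq e^{b_0}\cosh(\tau\re v)$. Pairing \eqref{eq:sinh} with $\bar v$ therefore yields
\[
e^{-b_0}\cos b_0\;\ee\big[|v|\sinh|v|\big]\leq K|t|\,\ee|v|.
\]
Increasing functions of $|v|$ are positively correlated, so $\ee[|v|\sinh|v|]\geq\ee|v|\cdot\ee\sinh|v|$. We obtain
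\[
\ee\sinh|v|\leq\frac{e^{b_0}}{\cos b_0}K|t|.
\]

By these two bounds, $v$ stays in a compact subset of $U$ when $\zeta$ stays in a compact subset of the strip. This proves closedness. The last claim follows from $|\sinh v|\leq\sinh|v|$ and $\sqrt2e^{\pi/4}<4$.
\end{proof}

From now on $a=(2\chi K)^{-2}$ and $\alpha=1/(4\chi)$, and we put
\[
\Omega=\{W\neq0:|\arg W|<2\pi\alpha\}.
\]

\begin{lem}\label{lem:sector}
The series $F_j$ converge near $x=0$ and continue holomorphically to $\Omega$. There they are given by \eqref{eq:F}, and $|F_{k+1}|\leq4K\|s\|$. If $p\geq\delta>0$, then $|F_j|\leq B_0$ on $\Omega$ for $j\leq k$.
\end{lem}

\begin{proof}
On the strip of Proposition \ref{prop:strip}, $t$ avoids the cuts $\pm i[1,\infty)$. So $y$ and $u=v-\arsinh t$ are holomorphic and odd in $\zeta$. Near $\zeta=0$ the function $y$ is a local coordinate, and by Lemma \ref{lem:trees} the Taylor series of $u$ is the formal solution above. The right hand sides of \eqref{eq:F} are even in $\zeta$, and $\sinh$ is injective on the strip. Hence they are holomorphic functions of $T=t^2$.

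Put $\theta=2\pi\alpha=\pi/(2\chi)$, and restrict to $|\im\zeta|<\theta/2$. Then $1+2K^2T=\cosh2\zeta$ fills the region
\[
\Big\{X+iY:\ X>0,\ \frac{X^2}{\cos^2\theta}-\frac{Y^2}{\sin^2\theta}>1\Big\}.
\]
This region contains the sector $\cos\theta+\{|\arg Z|<\theta\}$. Since $\sin^2(\theta/2)\geq(2\chi)^{-2}$, the values of $T$ cover the sector $|\arg(T+a)|<\theta$, which is $\Omega$. On it $\re T>-1/2$, so $|x|\leq1$. The bound on $F_{k+1}$ now follows from Proposition \ref{prop:strip}.

Suppose $p\geq\delta$. For real $\zeta>0$ the function $u$ is real, and $g-p$ has the same sign as
\[
v-\arsinh(tp)=u-\big(\arsinh(tp)-\arsinh t\big).
\]
The bracket has absolute value at most $|\log p|\leq\log(K/\delta)$. By Lemma \ref{lem:circuit}(a), $\|u\|\leq\chi\log(K/\delta)$. By oddness this holds for all real $\zeta$.

Now let $h$ be either $\arsinh t$ or a coordinate of $v$. It is holomorphic for $|\im\zeta|<\theta$, real on the real axis, and $|\im h|<\pi/2$. For real $\xi$, Schwarz's lemma gives
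\[
\Big|\tanh\frac{h(\zeta)-h(\xi)}2\Big|\leq\Big|\tanh\frac{\chi(\zeta-\xi)}2\Big|.
\]
For $\xi=\re\zeta$ and $|\im\zeta|<\theta/2$ the right hand side is at most $\tan(\pi/8)$, whence $|h(\zeta)-h(\xi)|<1$. Thus $\|u\|\leq B_0$. As $|y|\leq1$ and $\ee|r_j|\leq1$, we get $|F_j|\leq B_0$.
\end{proof}

We next study the limit $W\to0$, first for arbitrary $\rho\in\MM$ and then for interior $\rho$.

\begin{lem}\label{lem:real}
If $T$ is real and $4K^2T\geq1$, then $\ee|g-p|\leq\chi K(4K^2T)^{-1/\chi}$.
\end{lem}

\begin{proof}
Take $t>0$, and put $\varepsilon=1/(2t)\leq K$ and $f=\varepsilon e^v$. Then $g=f-\varepsilon^2/f$ and $\log f\in V$. Let $\eta=K(\varepsilon/K)^{2/\chi}$, so that $\varepsilon\leq\eta\leq K$. We must show $\ee|g-p|\leq\chi\eta$. By Lemma \ref{lem:circuit}(b), it suffices to rule out a circuit $c$ which conforms to $g-p$ and has $|g-p|>\eta$ on its support.

Let $C_+$ and $C_-$ be the positive and negative supports of such a circuit. Each carries mass $\|c\|_1/2$, because $1\in V$. On $C_+$ we have $f>g>p+\eta$. At a letter of $C_-$, either $f<\varepsilon^2/\eta$, or else $f\leq g+\eta<p$. In both cases $f\leq K$.

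Suppose $f(\sigma_0)<\varepsilon^2/\eta$ for some $\sigma_0\in C_-$. Using $\varepsilon^2/(\eta K)=(\eta/K)^{\chi-1}$ and $\|c\|_1\leq\chi|c_{\sigma_0}|$, we find
\begin{align*}
0=\sum_\sigma c_\sigma\log\frac{f(\sigma)}K
&>\frac{\|c\|_1}2\log\frac\eta K-|c_{\sigma_0}|\log\frac{\varepsilon^2}{\eta K}\\
&\geq|c_{\sigma_0}|\Big(1-\frac\chi2\Big)\log\frac\eta K\geq0,
\end{align*}
which is absurd.

Hence $0<f<p$ on $C_-$, while $f>p$ on $C_+$. For small $\tau>0$ the function $p_\tau(\sigma)=p(\sigma)+\tau c_\sigma/q_\sigma$ is a density satisfying the constraints, and
\[
\frac d{d\tau}\ee[p_\tau\log p_\tau]=\sum c_\sigma\log p_\tau(\sigma)<\sum c_\sigma\log f(\sigma)=0.
\]
This contradicts the minimality of $P$.
\end{proof}

\begin{lem}\label{lem:disc}
Suppose $p\geq\delta>0$, and put $d_0=\delta^2/(32\chi^4K^2)$. Then the $F_j$ continue to $\Omega\cup\{|W|<d_0\}$, with the bounds of Lemma \ref{lem:sector}. At $W=0$ they equal $\lambda_j$ for $j\leq k$, and $\ee_Ps$ for $j=k+1$.
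\end{lem}

\begin{proof}
Note that $\delta\leq1$. For $|W|<d_0$ we have $|T|\geq a/(2|W|)>4\chi^2/\delta^2$. So $\mu=1/y-1=\sqrt{1+1/T}-1$ is holomorphic in $W$, and $|\mu|\leq\delta^2/(4\chi^2)$. We have $g=e^u+\mu\sinh u$ and $\log p\in V$. With $u=\log p+w$, Equation \eqref{eq:deformed} becomes
\[
w=-\Pi_P\Big(e^w-1-w+\frac\mu2\big(e^w-p^{-2}e^{-w}\big)\Big).
\]
Consider the right hand side on the ball $\|w\|\leq1/(4\chi)$ of $V\otimes\cc$. By Lemma \ref{lem:circuit}(c), its norm at $w=0$ is at most $\chi|\mu|/(2\delta^2)\leq1/(8\chi)$. Its Lipschitz constant is at most
\[
\chi\big(e^{1/(4\chi)}-1+e^{1/8}|\mu|\delta^{-2}\big)<\tfrac12.
\]
So it is a contraction of the ball. The fixed point is holomorphic in $W$, real for real $W$, and zero at $W=0$. For small $W>0$ it agrees with the solution of Proposition \ref{prop:strip}, by uniqueness. The disc meets $\Omega$ in a connected set, so the functions \eqref{eq:F} glue.

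On the disc, $|y|\leq16/15$, $\|u\|\leq\log(K/\delta)+1/8$ and $|g|\leq\frac{17}{16}e^{1/8}p$. These imply the stated bounds. At $W=0$ we have $y=1$, $u=\log p$ and $g=p$, which gives the stated values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Put $H=F_{k+1}-\ee_Ps=\ee[s(xg-p)]$ and $B=8\chi K\|s\|$. On $\Omega$ we have $|H|\leq5K\|s\|\leq B$. We claim that
\begin{equation}\label{eq:realH}
|H|\leq BW^{1/\chi}\qquad\text{for real }W>0.
\end{equation}
If $W>1/(1+\chi^2)$, then $W^{1/\chi}\geq1/3$, because $1+\chi^2\leq3^\chi$. In this case \eqref{eq:realH} follows from $|H|\leq5K\|s\|$. Otherwise
\[
4K^2T=\frac{1-W}{\chi^2W}\geq\frac1{(1+\chi^2)W}\geq1,
\]
so that $\Theta:=(4K^2T)^{-1/\chi}\leq3W^{1/\chi}$. Also $1-x\leq\min(1,1/T)\leq T^{-1/\chi}\leq2K\Theta$. By Lemma \ref{lem:real},
\[
\ee|xg-p|\leq\ee|g-p|+(1-x)\leq(\chi+2)K\Theta\leq6\chi KW^{1/\chi}.
\]
This proves \eqref{eq:realH}.

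To leave the real axis, put $\theta=2\pi\alpha$ and consider, for $0\leq\im\omega<\theta$, the function
\[
H(e^\omega)\exp\Big(-\frac1\chi\Big(\omega+\frac{i\omega^2}{2\theta}\Big)\Big).
\]
We have $\re(\omega+i\omega^2/(2\theta))=(1-\im\omega/\theta)\re\omega$. So this function grows at most exponentially, and its upper limit in modulus is at most $B$ at each point of the two edges. By the Phragm\'en--Lindel\"of theorem it is bounded by $B$. Together with the symmetric statement for $\im\omega\leq0$, this says that
\[
|H|\leq B|W|^{(1-|\arg W|/\theta)/\chi}\qquad\text{on }\Omega.
\]
As also $|H|\leq B$, we conclude that $|H|\leq B|W|^{1/(2\chi)}$ for $|\arg W|\leq\pi\alpha$. Lemma \ref{lem:sum}(a), with $\beta=1/(8\chi^2)$, now gives \eqref{eq:closed}, since $(1+8\chi^2)/\pi\leq3\chi^2$.

If $p\geq\delta$, then Lemma \ref{lem:disc} and Schwarz's lemma give $|F_j-\lambda_j|\leq2B_0|W|/d_0$ throughout $\Omega$. Lemma \ref{lem:sum}(a), with $\beta=1/(4\chi)$, gives \eqref{eq:closed-lambda}, since $(1+4\chi)/\pi\leq3\chi/2$.
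\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interior}]
Here $R^\alpha=36\chi^4K^2/\delta^2$, so the number $d$ of \eqref{eq:W} is at most $d_0$. The error bounds follow from Lemmas \ref{lem:disc} and \ref{lem:sum}(b).

For the last claim, write $\rho=(1-\eta)\rho'$ with $\rho'\in\MM$, and let $p'$ be a density with moments $\rho'$. Then $\tilde p=\eta+(1-\eta)p'$ has moments $\rho$, and $\eta\leq\tilde p\leq K$. Since $0$ is an interior point of $\MM$, so is $\rho$, and $\log p\in V$. Apply Lemma \ref{lem:circuit}(a) with $v=\log p$, $e=p-\tilde p$ and $\theta=\log(K/\eta)$. It gives $p\geq(\eta/K)^\chi$.
\end{proof}

\subsubsection{Proof of the cumulant tree theorem}
Counting edges also has a statistical meaning. It produces maximum entropy with a Gaussian prior on the parameters \cite{CR}. We continue this regularization path using the local stability of the Hessian, an idea familiar from \cite{Bach}.

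\begin{proof}[Proof of Theorem \ref{thm:cumulant}]
For $Y\in\rr^k$ let $\Lambda(Y)=\log\ee e^{-Y\cdot r}$, and let $P_Y$ have density $e^{-Y\cdot r-\Lambda(Y)}$. We use the same notation for the local complex continuations. The function $\Lambda$ is strictly convex, and $\nabla\Lambda(\lambda)+\rho=0$.

For cumulant trees $Y_j=\sum x^{|E(\Gamma)|}\val(\Gamma)$. With $Y=(Y_1,\dots,Y_k)$, Equation \eqref{eq:trees} reads
\begin{equation}\label{eq:cum}
Y=-x\big(\rho+\nabla\Lambda(Y)-Y\big),\qquad Y_{k+1}=x\,\ee_{P_Y}s.
\end{equation}
In terms of $\mu=1/T$, the first equation is $\mu Y+\nabla\Lambda(Y)+\rho=0$. For real $\mu\geq0$ its unique real solution minimizes $\Lambda(Y)+\rho\cdot Y+\mu|Y|^2/2$. Comparison with $\lambda$ shows that this solution has $|Y|\leq|\lambda|$.

\emph{A local estimate.} Let $Y^0$ be real with $M|Y^0|\leq L$, and write $\ee_0$ for expectation under $P_{Y^0}$. The density of $P_{Y^0}$ lies between $e^{-2L}$ and $e^{2L}$. Hence so do the eigenvalues of its covariance matrix $H_0=\nabla^2\Lambda(Y^0)$. Integrating along $[0,\lambda]$ gives $M|\rho|\leq Le^{2L}$.

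Let $\tilde r=r-\ee_0r$, and let $w\in\cc^k$ satisfy $M|w|\leq1/40$. Then $|w\cdot\tilde r|\leq1/20$, so the complex density $\omega=e^{-w\cdot\tilde r}/\ee_0e^{-w\cdot\tilde r}$ satisfies $|\omega-1|\leq1/9$. For $b,b'\in\cc^k$,
\begin{align*}
b^{\top}\big(\nabla^2\Lambda(Y^0+w)-H_0\big)b'={}&\ee_0[(\omega-1)(b\cdot\tilde r)(b'\cdot\tilde r)]\\
&-\ee_0[(\omega-1)\,b\cdot\tilde r]\;\ee_0[(\omega-1)\,b'\cdot\tilde r].
\end{align*}
By Cauchy--Schwarz and $\frac19+\frac1{81}<\frac18$, the modulus of this expression is at most
\begin{equation}\label{eq:hess}
\tfrac18(b^*H_0b)^{1/2}(b'^*H_0b')^{1/2}.
\end{equation}

\emph{Continuation along $\mu\geq0$.} Fix $\mu_0\geq0$, and let $Y^0$ be the real solution there. Put $J=\mu_0+H_0$, $\nu=\mu_0+e^{-2L}$ and $\|w\|_J=(w^*Jw)^{1/2}$, so that $\|w\|_J\geq\sqrt\nu|w|$. The equation for $Y=Y^0+w$ is
\[
w=-J^{-1}\Big((\mu-\mu_0)(Y^0+w)+\nabla\Lambda(Y^0+w)-\nabla\Lambda(Y^0)-H_0w\Big).
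\]
Suppose $|\mu-\mu_0|<\nu/(50L)$, and consider the ball $\|w\|_J\leq\sqrt\nu/(40M)$. The right hand side has norm at most $\sqrt\nu/(50M)$ at $w=0$. By \eqref{eq:hess}, its Lipschitz constant on the ball is at most $\frac1{50}+\frac18<\frac15$. So it is a contraction of the ball.

We obtain a holomorphic solution on each of these discs, real for real $\mu$. Two discs which meet share an interval of positive reals, on which the two solutions agree. So the solutions glue. The discs cover
\[
\{|\arg\mu|<1/(50L)\}\cup\{|\mu|<2a\}.
\]

\emph{Continuation near $T=0$.} If $|T|<a$ then $|x|\leq2a$, and so $|x\rho|\leq1/(50M)$. By \eqref{eq:hess} at $Y^0=0$, the first equation in \eqref{eq:cum} is a contraction of the ball $|Y|\leq1/(40M)$. Its solution has the tree series as its Taylor series, by Lemma \ref{lem:trees}. It agrees with the previous solution for small $T>0$.

\emph{Conclusion.} The functions $Y_j$ are therefore holomorphic on
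\[
\{|T|<a\}\cup\{|\arg T|<1/(50L)\}\cup\{1/(2a)<|T|\leq\infty\}.
\]
On this set $|Y|\leq(L+1/40)/M\leq2L$, since $M\geq1$. Also $|Y_{k+1}|\leq\frac{10}9|x|\|s\|\leq2\|s\|$. At $T=\infty$ the values are $\lambda$ and $\ee_Ps$.

Since $\pi\alpha<1/(100L)$, the implication \eqref{eq:bisect} shows that this set contains $\{|\arg W|<\pi\alpha\}$. It also contains $\{|W|<a^2\}$, and $d\leq a^2$ by the choice of $R$. Lemma \ref{lem:sum}(b) completes the proof.
\end{proof}

\appendix
\section{Proofs of the lower bounds}\label{app}

The notation of this appendix is local. The first proof rests on the exponential cost of continuation along a narrow channel, for which see \cite{Trefethen}. The iteration in it follows an idea of Domar \cite{Domar}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{An explicit family.} For $b>0$ and $|x|<1$ put $A=\sqrt{1+b^2}$ and $B=\sqrt{x^2+b^2}$. Let $P^{b,x}$ be the distribution on $\{-1,0,1\}$ with mean $x$ and with
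\begin{equation}\label{eq:family}
P^{b,x}(0)=A(A-B)=1+b^2-\sqrt{(1+b^2)(x^2+b^2)}.
\end{equation}
A direct calculation gives $4P^{b,x}(1)P^{b,x}(-1)=b^2(A-B)^2$. So all masses are positive, and the ratio $P^{b,x}(1)P^{b,x}(-1)/P^{b,x}(0)^2$ does not depend on $x$. Hence for fixed $b$ these distributions form an exponential family. If $Q=P^{b,x_0}$, then the minimizer with mean $x$ is $P^{b,x}$. When $|x|\leq1/2$ and $b\leq1/3$ we have $A-B\geq2/5$, and all masses are at least $b^2/25$.

Put $h=75/\sqrt K$, and take $K$ so large that $h<1/6$. For $\xi=(X,Y)\in\rr\times\rr^2$ in the region
\[
G=\{|X-2|\leq1/2,\ h\leq|Y|\leq1\},
\]
set $x_0=-X/(2|\xi|^2)$ and $b=|Y|/(2|\xi|^2)$. Then $-1/3\leq x_0<0$ and $h/15\leq b\leq1/3$. So $Q=P^{b,x_0}$ and $P=P^{b,x_0+1/2}$ define an element of $\mathcal C_K$. With $e_1=(1,0,0)$, along the ray from $Q$ to $P$ we have
\[
P^{b,x_0+t/2}(0)=A^2-\frac{A}{2|\xi|}\,|e_1-t\xi|.
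\]

Expand $|e_1-t\xi|=\sum_n\pi_n(\xi)t^n$. The function $|e_1-\xi|$ is biharmonic on $\rr^3\setminus\{e_1\}$, so $\pi_n$ is a biharmonic polynomial of degree $n$. Define
\[
\Phi=\pi_0+\pi_1+\sum_{n=2}^N\omega_n\pi_n,\qquad D=\Phi-|e_1-\xi|.
\]
The expectation of $s$ along the ray is $P^{b,x_0+t/2}(0)$ minus its Taylor polynomial of degree one. By \cite{NST}, its coefficient of $t^n$ is the sum of the values of the trees of order $n$. The hypothesis therefore gives
\[
|D|\leq2|\xi|\epsilon_0\leq6\epsilon_0\qquad\text{on }G.
\]
On the axis $Y=0$, however, $\pi_n$ vanishes for $n\geq2$. Thus $D(2,0)=-2$.

\emph{Growth along the axis.} There are absolute constants $C\geq1$ and $\vartheta\in(0,1)$ with the following property. If $D$ is biharmonic near the closed ball $\mathcal B$ of radius $3h$ about $\xi$, and $\mathbf n$ is a unit vector, then
\begin{equation}\label{eq:three}
|D(\xi)|\leq\Big(\max_{1\leq\tau\leq2}|D(\xi+\tau h\mathbf n)|\Big)^\vartheta\Big(C\max_{\mathcal B}|D|\Big)^{1-\vartheta}.
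\end{equation}
Indeed, the standard interior estimates for biharmonic functions \cite{John} bound the derivatives of order $l$ on the concentric ball of radius $2h$ by $C_0^{l+1}l!\,h^{-l}\max_{\mathcal B}|D|$. So $\tau\mapsto D(\xi+\tau h\mathbf n)$ extends holomorphically to a fixed neighborhood of $[0,2]$, with bound $C\max_{\mathcal B}|D|$. The two-constants theorem then gives \eqref{eq:three}.

Let $M_0=\max(3,C^{2/\vartheta})$ and $\epsilon_0=1/(3M_0)$, and put $\mathcal D=|D|/(6\epsilon_0)$. Then $\mathcal D\leq1$ on $G$, and $\mathcal D(2,0)=M_0$. Suppose $\xi$ has $|X-2|\leq1/2$, $|Y|<h$ and $\mathcal D(\xi)\geq M_0$. Choose $\mathbf n$ pointing straight away from the axis, so that the segment in \eqref{eq:three} lies in $G$. We find a point $\xi'=(X',Y')$ within distance $3h$ of $\xi$ with
\[
\mathcal D(\xi')\geq C^{-1}\mathcal D(\xi)^{1/(1-\vartheta)}\geq\mathcal D(\xi)^{1+\vartheta/2}.
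\]
This point is not in $G$, and $|Y'|<4h<1$. So $|Y'|<h$, as long as $|X'-2|\leq1/2$. Starting at $(2,0)$, we may repeat this step $J=\lfloor1/(6h)\rfloor$ times. We reach a point with $|X-2|\leq1/2$, $|Y|<h$ and
\[
\log\mathcal D\geq(1+\vartheta/2)^J.
\]

For this value of $X$, the function $\Phi$ is a polynomial in $|Y|$ of degree at most $N$. It is bounded by $3$ for $1/2\leq|Y|\leq1$. By the extremal property of Chebyshev polynomials, it is bounded by $3\cdot6^N$ for $|Y|\leq1$. Hence $(1+\vartheta/2)^J\leq N\log6+O(1)$. As $J=\lfloor\sqrt K/450\rfloor$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:markov}]
Take four letters at which the two observables, before normalization, equal $(0,0)$, $(1,0)$, $(n,1)$ and $(n,-1)$. Up to scaling the only circuit is $c=(2n-2,-2n,1,1)$, so $\chi=4n$ is admissible. All constants below may depend on $n$.

Put $\tau=2n\eta$, and consider the two Gibbs distributions proportional to
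\[
(1,\ \tau,\ \tau^ne^{b},\ \tau^ne^{-b}),\qquad b=0,1.
\]
Their moment vectors differ by $O(\eta^n)$, while their parameters differ by a fixed nonzero vector. In each of them the second letter has mass $\tau'\geq\tau/2$, when $\eta$ is small. Adding $\tau'c/(4n)$ preserves the moments and makes every mass at least $\eta/4$. So both moment vectors lie in $(1-\eta)\MM$.

On that set $|\lambda|=O(\log(1/\eta))$, by the last claim of Theorem \ref{thm:interior}. A polynomial map of degree $N$ which approximates $\lambda$ within a small constant thus has supremum $O(\log(1/\eta))$, and has derivative of size at least a constant times $\eta^{-n}$ somewhere. Markov's inequality for convex bodies \cite{Wil} bounds the gradient of a polynomial by $4N^2$ times its supremum, divided by the minimal width of the body. Hence $N^2\log(1/\eta)$ is at least a constant times $\eta^{-n}=\eta^{-\chi/4}$.
\end{proof}

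\end{document}
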